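\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\D}{{\cal D}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Search}{\mbox{\sc Search}}
\newcommand{\Overlay}{\mbox{\sc Overlay}}

\title{Bernoulli Bandits with Delayed Feedback:\\ An Exchangeable Prior Is Worth One Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much it is worth to know the prior in a Bayesian bandit problem with delayed feedback. We consider Bernoulli arms without budgets, a known common delay $\delta$, and priors that are exchangeable but otherwise arbitrary, so the arms may be correlated.

We show that, up to constant factors in the reward, the prior is worth exactly one delay. There is a policy that is told nothing about the prior and earns, in $T+\delta$ steps, a constant fraction of what the Bayes-optimal policy earns in $T$ steps. The constant does not depend on the prior, the number of arms, the horizon or the delay, and there is no additive term. For every $\epsilon>0$, no policy has such a guarantee with $T+(1-\epsilon)\delta$ steps. The main tool is a coupling that limits how often any policy can play an arm before a given number of its successes have been reported.
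\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper is about allocating plays among many uncertain alternatives when successes may be rare and are reported late. Sequential decisions with late observations go back to Anderson~\cite{Anderson}, and Eick~\cite{Eick} studied the Bayesian bandit version. Guha, Munagala and P\'al~\cite{GMP} gave the first approximation algorithm. Given independent priors on the arms, it earns a constant fraction of the Bayes-optimal reward over a horizon $T$, provided that the delays are $o(T/\log T)$.

They argued that a multiplicative guarantee is the right goal. When the arms are about as numerous as the plays and the reward rates are low, additive regret bounds exceed the whole attainable reward. Their algorithm, however, needs the priors as input. In this regime the optimal reward can be dominated by rare, exceptionally good arms, which form the part of a prior that is hardest to estimate. Long delays make the dependence look unavoidable, since a policy that receives feedback only a few times has little chance to correct a wrong assumption.

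We show that for Bernoulli arms that are a priori interchangeable, the prior can be replaced by $\delta$ extra steps, and not by any smaller multiple of $\delta$.

\subsection{Problem Statement and Motivating Examples}
There are $n$ arms with unknown {\em rates} $\mu_1,\ldots,\mu_n\in[0,1]$. At most one arm is played in each step. A play of arm $i$ succeeds with probability $\mu_i$, independently of everything else given the rates. Write $L=\delta+1$. The outcome of a play made at step $t$ is {\em reported} just before step $t+L$, so $\delta=0$ is instantaneous feedback. The reward is the number of successful plays within the horizon, whether or not they have been reported by its end. There are no budgets.

The vector of rates is drawn from a prior $\D$ that is {\bf exchangeable}, that is, invariant under permutations of the arms. Let $\OPT(\D,T)$ be the largest expected reward in $T$ steps of a policy that knows $\D$ and faces the delay $\delta$. A policy is {\bf prior-free} if it depends only on $n$, $T$ and $\delta$. We want a prior-free policy that competes with $\OPT(\D,T)$ for all exchangeable $\D$ at once. Two settings illustrate the question.

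\medskip\noindent
{\bf 1. New advertisements.} A campaign starts with many machine-generated variants, and conversions are reported days later. The rates share an unknown campaign-level factor, so they are exchangeable but not independent. A campaign of a few weeks lasts only a few multiples of the delay.

\medskip\noindent
{\bf 2. Screening in stages.} A laboratory tests a large library of candidates in a few slow rounds. Its first decision is whether to test many candidates lightly or a few thoroughly. The right choice depends on the order of magnitude of the rates, and it must be made before any data arrive.

\subsection{Our Results and Techniques}
The closest earlier result is that of~\cite{GMP}. Its later form~\cite{GM13} gives an $O(1)$ approximation for delays up to $T/(48\log T)$. That algorithm solves a linear program over the posterior states of the arms, so it uses both the priors and their independence. The question we ask is: {\em how much extra time does a policy need in order to do without the prior?} All results below are for the model above: Bernoulli arms, a common delay, exchangeable priors and no budgets.

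\begin{itemize}
\item In Section~\ref{sec:impostor} we prove a structural result, the {\em Impostor Theorem}. It yields an explicit upper bound on the optimal reward for every vector of rates, horizon and delay.

\item In Section~\ref{sec:policy} we give a prior-free policy that earns $\Omega(\OPT(\D,T))$ in $T+\delta$ steps, for all $n$, $T$ and $\delta$ (Theorem~\ref{thm:main}). The guarantee holds even against a policy that knows the rates exactly and is missing only their assignment to the arms. It follows that in $O(T)$ steps a prior-free policy earns all of $\OPT(\D,T)$. If $\delta+1\le T/(4\log^*T)$, no extra time is needed for a constant fraction, even against the optimum with instantaneous feedback.

\item In Section~\ref{sec:lower} we show that $(1-\epsilon)\delta$ extra steps do not suffice, for any $\epsilon>0$ (Theorem~\ref{thm:lower}). We also find the price of having no extra time. If $T=(r+1)(\delta+1)$ for a fixed $r\ge2$, and $n>\delta$, the best ratio of a prior-free policy is $(\log^{(r-1)}T)^{1/2-o(1)}$. Here $\log^{(j)}$ is the $j$-fold logarithm.

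\item In Appendix~\ref{app:batch} we treat batched feedback. One extra batch, with no extra plays, makes up for the prior up to a constant factor. For every fixed number of batches $B\ge3$, the extra batch is necessary.
\end{itemize}

The reason that one delay suffices is as follows. Consider an arm whose rate is $K$ times the average. A policy that knows the prior can tune its tests to $K$, but our upper bound shows that this gains only a factor $O(\log K)$ in the chance of singling out the arm after a first success. Our policy spends its extra delay on uniformly random plays and keeps the arms that succeed. This reveals the scale of the rates. It also raises the share of the good arm by a factor $K$, which pays for covering all values of $K$ at once.

The constants are large and we have not optimized them. The model of~\cite{GMP} also allows non-identical priors, general rewards, budgets and arm-dependent delays. We do not treat the last two. The first two rule out a prior-free guarantee. To see this, suppose that a single arm pays $1$, with probability $\eta\ll1/T$. A prior-free policy finds it no faster than by chance and earns $O(\eta T/n)$. A non-exchangeable prior can name this arm. With general rewards, so can an exchangeable one, by letting each arm also pay a distinct negligible amount that identifies it. In both cases the optimum is $\Omega(\eta T)$ once $T\ge2(n+\delta)$.

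\subsection{Other Related Work}
Our theorem is modelled on that of Bulow and Klemperer~\cite{BK}, in which one extra bidder makes up for not knowing the prior. The benchmark follows prior-independent mechanism design~\cite{DRY}; see~\cite{HJL} for its use in online learning.

Prior-free work on delayed and batched bandits mostly bounds additive regret~\cite{JGS,PRCS,GHRZ}. With many arms, regret cannot adapt even to the unknown fraction of optimal arms~\cite{ZN,HCMC}. Sellke and Valiant~\cite{SV} prove a multiplicative guarantee for the number of mistakes of Thompson sampling, which is given the prior.

Comparison with algorithms that face a random relabeling of the instance is standard in pure exploration, as are lower bounds that swap two arms~\cite{CLQ,SJR,KJ}. The Impostor Theorem is in that tradition. Elimination by rank goes back to~\cite{EMM}. Iterated logarithms in upper and lower bounds for finding the best coin in few rounds are due to Agarwal, Agarwal, Assadi and Khanna~\cite{AAAK}, and our tournament uses a schedule of their kind. Those bounds concern worst-case sample complexity for a given gap, whereas we must match the optimal reward on every instance. The use of priorities to interleave procedures that wait for feedback comes from~\cite{GMP}.

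\section{Preliminaries}
\label{sec:prelim}
Logarithms are to base $2$. Outside Section~\ref{sec:lower} and the lower bound in Appendix~\ref{app:batch}, all hidden constants are absolute.

\medskip\noindent{\bf The benchmark.}
Fix $\mu=(\mu_1,\ldots,\mu_n)$ and assign the arms to $n$ {\em labels} by a uniformly random permutation. A policy plays labels. Let $\OPT(\mu,T)$ be the largest expected reward of a policy that knows $\mu$ but not the permutation. An exchangeable prior is unchanged by random relabeling, and knowing $\mu$ can only help. Hence
\begin{equation}\label{eq:exch}
\OPT(\D,T)\le\E_{\mu\sim\D}\,\OPT(\mu,T).
\end{equation}
Our policies treat the labels symmetrically, so it suffices to compete with $\OPT(\mu,T)$ for each $\mu$. Let $m=\frac1n\sum_i\mu_i$ be the reward of one uniformly random play. We assume $m>0$. The expected reward of any policy equals the expected sum of the rates of the arms it plays.

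\medskip\noindent{\bf Batches.}
A {\em batch} is a set of plays that are all chosen before any of their outcomes is seen. A procedure with $b$ batches and $p$ plays in total can be run in $(b-1)\delta+p$ steps, by waiting $\delta$ steps between batches.

\medskip\noindent{\bf Iterated logarithms.}
Let $\ell_0(x)=\max\{x,2\}$ and $\ell_{j+1}(x)=\max\{\log\ell_j(x),2\}$. This is nondecreasing in $x$ and nonincreasing in $j$. We have $\ell_{j-1}(x)\le2^{\ell_j(x)}$, with equality if $\ell_j(x)>2$. Let $\log^*x$ be the least $j\ge1$ with $\ell_j(x)=2$.

\medskip\noindent{\bf Tail bounds.}
If $S$ is binomial with mean $y$, then
\[
\Pr[S<y/2]\le e^{-y/8},\qquad \E[2^S]\le e^y,\qquad \Pr[S\ge z]\le(ey/z)^z\quad(z>0).
\]

The following quantity measures the reward available from about $W$ plays with $k$ rounds of testing. It has a parameter $M$, which we specify at each use.

\begin{definition}
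For $k\ge1$ and $u,v\ge2m$, let
\[
\phi_k(u)=\min\Big\{1,\frac{\log(2u/m)}{\ell_k(M)}\Big\},\qquad
\rho_k(v)=\frac1n\sum_{i:\,\mu_i>v}\mu_i\,\phi_k(\mu_i),
\]
\[
\Psi_k(W)=W\int_{2m}^\infty\min\{1,W\rho_k(v)\}\,dv .
\]
Define $\rho$ and $\Psi$ in the same way, with $1$ in place of $\phi_k$.
\end{definition}

Both $\rho_k$ and $\Psi_k$ are nondecreasing in $k$. For $c\ge1$ we have
\begin{equation}\label{eq:psi}
c\,\Psi_k(W)\le\Psi_k(cW)\le c^2\,\Psi_k(W),\qquad
\Psi_k(W)\le\Psi(W)\le\frac{W^2}{n}\sum_i\mu_i^2\le W^2m .
\end{equation}
The first pair of inequalities also holds for $\Psi$.

\section{The Impostor Theorem}
\label{sec:impostor}
We show that a policy cannot concentrate on a good arm until enough of its successes have been reported. A bound on posterior probabilities does not give this, because a policy that knows $\mu$ may locate an arm by eliminating the others. We use a coupling in which some of the weaker arms imitate the good arm exactly for a while.

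\begin{theorem}[The Impostor Theorem]
\label{thm:impostor}
Fix a policy, an arm $i$ with $\mu_i>0$, an integer $s\ge1$ and a set $\Theta$ of steps. Let $N$ be the number of steps in $\Theta$ at which arm $i$ is played while fewer than $s$ of its successes have been reported. Under a uniformly random labeling,
\[
\E[N]\le\frac{2|\Theta|}{\sum_{j:\,\mu_j\le\mu_i}(\mu_j/\mu_i)^{s-1}},
\]
where $0^0=1$. The expected number of successes among these plays is $\mu_i\E[N]$.
\end{theorem}

\begin{proof}
The last statement holds because whether a play is counted does not depend on its own outcome.

Give each label an independent sequence of Bernoulli$(\mu_i)$ variables, one for each of its plays, and call the ones {\em marks}. Give each arm $j$ with $\mu_j\le\mu_i$ an independent sequence of coins with heads probability $\mu_j/\mu_i$. For such an arm, let an unmarked play fail, and let the $q$th marked play succeed exactly when the $q$th coin is heads. This produces the correct outcome distribution. Arms with larger rates get independent outcome sequences of their own.

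An arm $j$ with $\mu_j\le\mu_i$ is an {\em impostor} if its first $s-1$ coins are heads. The set $I$ of impostors contains $i$. Condition on the marks, the coins, the randomness of the policy, and the labels and outcome sequences of the arms outside $I$. What remains random is a uniform bijection between $I$ and a fixed set of $|I|$ labels.

\begin{claim}
\label{clm:order}
Under this conditioning, $\E[N]\le|\Theta|/|I|$.
\end{claim}
\begin{proof}
Say that one of these labels is {\em exposed} when its $s$th marked play is reported. Before that, its reports do not depend on which impostor it carries. List the labels in the order in which they are exposed, followed by the labels never exposed, in increasing order. Let $\sigma=(\sigma_1,\ldots,\sigma_{|I|})$ be the impostors that they carry.

We can reconstruct the execution and the bijection from $\sigma$, by assigning the next entry of $\sigma$ whenever a label is exposed. So the map from bijections to orderings is one-to-one, and $\sigma$ is a uniformly random ordering of $I$. Let $N_p(\sigma)$ be the number of steps in $\Theta$ at which the $p$th label of the list is played while unexposed. The reconstruction shows that $N_p(\sigma)$ depends only on $\sigma_1,\ldots,\sigma_{p-1}$. Also $\sum_pN_p(\sigma)\le|\Theta|$ for every $\sigma$.

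Every mark of arm $i$ is a success. Hence $N=N_{p^*}(\sigma)$, where $p^*$ is the position of $i$ in $\sigma$. Let $\sigma'$ be $\sigma$ with $i$ moved to the end. The two orderings agree before position $p^*$, so $N=N_{p^*}(\sigma')$. Since $p^*$ is uniform and independent of $\sigma'$, the claim follows.
\end{proof}

\noindent{\em (Continuing the proof of Theorem~\ref{thm:impostor}.)}
Write $|I|=1+X$. Then $X$ is a sum of independent Bernoulli variables, with some mean $x$, and
\[
\E\Big[\frac1{1+X}\Big]=\int_0^1\E[z^X]\,dz\le\int_0^1e^{-x(1-z)}dz\le\min\{1,1/x\}\le\frac2{1+x}.
\]
The denominator in the theorem is $1+x$.
\end{proof}

\subsection{An Upper Bound on the Optimal Reward}
\label{sec:upper}
Let $W_j=T-jL$. Let $\cal W$ be the set of powers of two $W$ with $1\le W\le W_1$. For $W\in\cal W$ let
\[
k(W)=\lfloor(T-W)/L\rfloor=\max\{j:W_j\ge W\}\ge1 .
\]

\begin{theorem}
\label{thm:upper}
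With $M=W_1m$, for all $\mu$, $T$ and $\delta$,
\[
\OPT(\mu,T)=O\Big(Tm+\sum_{W\in\cal W}\Psi_{k(W)}(W)\Big).
\]
In particular, $\OPT(\mu,T)=O(Tm+\Psi(T))$ for every delay, including $\delta=0$.
\end{theorem}

\begin{proof}
The second statement follows from the first, since $\Psi_k(W)\le(W/T)\Psi(T)$ by~(\ref{eq:psi}). If $T\le L$, no feedback arrives in time and $\OPT(\mu,T)=Tm$. So assume $W_1\ge1$. Let $W^*>W_1/2$ be the largest element of $\cal W$.

Fix a policy and let $H_v=\{i:\mu_i>v\}$. The expected reward is at most
\[
2mT+\int_{2m}^\infty\E[\mbox{number of plays of arms in $H_v$}]\,dv .
\]
Call a play {\em blind} if no success of its arm has been reported yet. If $\mu_i>2m$, then at least $n/2$ arms have rate at most $\mu_i$. Theorem~\ref{thm:impostor} with $s=1$ gives
\begin{equation}\label{eq:blind}
\E[\mbox{number of blind plays of $i$ in $\Theta$}]\le4|\Theta|/n .
\end{equation}
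So blind plays contribute at most $4Tm$ to the integral. It remains to show, for each $v\ge2m$, that
\begin{equation}\label{eq:goal}
\E[\mbox{number of non-blind plays of $H_v$}]=O\Big(\sum_{W\in\cal W}W\min\{1,W\rho_{k(W)}(v)\}\Big).
\end{equation}
Non-blind plays occur only in the last $W_1$ steps. Write $\ell_j$ for $\ell_j(M)$.

\medskip\noindent{\bf Case 1: $\sum_{i\in H_v}\mu_i>nm/2$.}
A non-blind play of $H_v$ requires a blind success in $H_v$ during the first $W_1$ steps. By~(\ref{eq:blind}) this has probability at most $4M$. So the left side of~(\ref{eq:goal}) is at most $W_1\min\{1,4M\}$.

On the other hand, $\phi_1\ge2/\ell_1$ and $\ell_1\le2\max\{1,M\}$. Hence $W^*\rho_1(v)\ge M/(2\ell_1)\ge\min\{1,M\}/4$. The term $W=W^*$ alone gives~(\ref{eq:goal}).

\medskip\noindent{\bf Case 2: $\sum_{i\notin H_v}\mu_i\ge nm/2$.}
Fix $i\in H_v$, and let $K=2\mu_i/m>4$ and $\gamma=\log K>2$. For $s\ge2$, Jensen's inequality shows that the denominator in Theorem~\ref{thm:impostor} is at least $nK^{-(s-1)}$. Therefore
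\begin{equation}\label{eq:few}
\E[\mbox{number of plays of $i$ in $\Theta$ with fewer than $s$ reported successes}]\le2|\Theta|K^{s-1}/n .
\end{equation}
Define thresholds $s_j=\lceil\ell_j/(4\gamma)\rceil$ for $j\ge0$; they depend on $i$. Note that $1/s_j\le4\phi_j(\mu_i)$ for $j\ge1$. Let $k_i$ be the least $j\ge1$ with $s_j=1$.

Suppose $j\ge1$ and $s_j\ge2$. Then $\ell_j>4\gamma>8$, so $\ell_{j-1}=2^{\ell_j}$ and $s_j\le2\ell_j/(4\gamma)$. Hence
\begin{equation}\label{eq:tower}
\frac{s_{j-1}}{s_j}\ge\frac{2^{\ell_j}}{2\ell_j}\ge2^{\ell_j/4}\ge K^{s_j-1}.
\end{equation}
Together with the definition of $k_i$, this gives $s_{j-1}\ge2s_j$ for $2\le j\le k_i$. Since $s_j=1$ for $j\ge k_i$, we get for every $k\ge1$
\begin{equation}\label{eq:geom}
\sum_{j=1}^{\min\{k,k_i\}}\frac1{s_j}\le\frac2{s_k}\le8\phi_k(\mu_i).
\end{equation}

Call a play of $i$ {\em informed} if at least $s_1$ successes of $i$ have been reported. We first count the plays that are neither blind nor informed. They exist only if $s_1\ge2$. In that case $s_0\le M\le W_1\mu_i$, so by~(\ref{eq:few}) and~(\ref{eq:tower}) their expected number is at most
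\[
\frac{2W_1}{n}\cdot\frac{s_0}{s_1}\le\frac{8W_1^2\mu_i\phi_1(\mu_i)}{n}.
\]
Over all of $H_v$, the expected number is at most $\min\{W_1,8W_1^2\rho_1(v)\}$. The term $W=W^*$ of~(\ref{eq:goal}) covers this.

To count informed plays, define two events for each $1\le j\le k_i$ with $W_j\ge1$.
\begin{itemize}
\item $A_{ij}$: blind plays of $i$ in steps $1,\ldots,W_j$ produce at least $s_j/2$ successes.
\item $B_{ij}$: plays of $i$ in steps $L+1,\ldots,W_{j-1}$ that are made with fewer than $s_j$ reported successes produce at least $s_{j-1}/2$ successes. We take $B_{ij}$ to be empty if $j=1$ or $s_j=1$.
\end{itemize}
Both ranges contain $W_j$ steps. Markov's inequality with~(\ref{eq:blind}), (\ref{eq:few}) and~(\ref{eq:tower}) gives
\begin{equation}\label{eq:events}
\Pr[A_{ij}\cup B_{ij}]\le\frac{8W_j\mu_i}{ns_j}+\frac{4W_j\mu_i}{ns_j}=\frac{12W_j\mu_i}{ns_j}.
\end{equation}

\begin{claim}
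\label{clm:trace}
If arm $i$ has an informed play at step $t\le T$, then $A_{ij}\cup B_{ij}$ occurs for some $1\le j\le k_i$ with $t>jL$.
\end{claim}
\begin{proof}
Let $S(t')$ be the number of successes of $i$ in plays made up to step $t'$. We know that $S(t-L)\ge s_1$. Take the largest $j\le k_i$ with $S(t-jL)\ge s_j$. Then $1\le t-jL\le W_j$. If $j=k_i$, then $A_{ij}$ occurs, because the first success of an arm is blind.

Otherwise $S(t-(j+1)L)<s_{j+1}$. So every play of $i$ up to step $t-jL$ was made with fewer than $s_{j+1}$ reported successes. If at least $s_j/2$ of the successes up to that step were blind, then $A_{ij}$ occurs. If not, at least $s_j/2$ were non-blind, and these occurred after step $L$. This forces $t>(j+1)L$ and $s_{j+1}\ge2$, and $B_{i,j+1}$ occurs.
\end{proof}

For $W\in\cal W$, let $F_W$ be the union of the events $A_{ij}\cup B_{ij}$ over $i\in H_v$ and over $j\le k_i$ with $W\le W_j<2W$. A step $t>jL$ is among the last $W_j$ steps. So by Claim~\ref{clm:trace}, the number of informed plays of $H_v$ is at most $\sum_W2W\cdot{\bf1}[F_W]$. Every index $j$ that appears in $F_W$ is at most $k(W)$. Hence~(\ref{eq:events}) and~(\ref{eq:geom}) give $\Pr[F_W]\le\min\{1,192W\rho_{k(W)}(v)\}$. This proves~(\ref{eq:goal}).
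\end{proof}

\section{A Prior-Free Policy with One Extra Delay}
\label{sec:policy}
This section proves our main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that for all $n,T\ge1$ and every common delay $\delta\ge0$, a prior-free policy earns at least $\OPT(\mu,T)/C$ in $T+\delta$ steps, for every vector $\mu$ of Bernoulli rates. Hence it earns at least $\OPT(\D,T)/C$ for every exchangeable prior $\D$. The policy uses $O((T+\delta)\log(2T))$ arithmetic operations and random choices.
\end{theorem}

We match the bound of Theorem~\ref{thm:upper} term by term. We first describe a tournament among arms that have succeeded once (Step 1). We then choose its opening round so that it earns $\Omega(\Psi_k)$ (Step 2). Finally, we run one tournament for each power of two, all at the same time (Step 3).

\subsection{Step 1: Tickets and Tournaments}
The procedure $\Search(P,k)$ is shown in Figure~\ref{fig:search}. It uses an {\em opening allocation}: positive integers $a_1,\ldots,a_Z$ with sum at most $2P$, to be specified later. The rate of a ticket is the rate of its arm. Several tickets may name the same arm, and each is tested with plays of its own.

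\begin{figure}[htbp]
\centerline{\framebox{\small
\begin{minipage}{6in}
{\bf Procedure $\Search(P,k)$}, for integers $P,k\ge1$:
\begin{enumerate}
\item In one batch, play $P$ arms chosen independently and uniformly. Each success creates a {\em ticket} naming its arm. Number the tickets $1,\ldots,Z$ in order of creation. If $Z=0$, stop.
\item Let $\kappa=\min\{k,\log^*Z\}$ and $\lambda_j=\ell_j(Z)$. Let $Z_\kappa=Z$, and let $Z_j=\lceil Z/\lambda_j^2\rceil$ for $0\le j<\kappa$. Thus $Z_0=1$.
\item For $j=\kappa,\kappa-1,\ldots,1$, run {\em round $j$} as one batch:
\begin{enumerate}
\item Play each surviving ticket $x$ a total of $a$ times, where $a=a_x$ if $j=\kappa$, and $a=\lceil P/(\lambda_jZ_j)\rceil$ otherwise.
\item A ticket with $S$ successes in this round has {\em score} $(S-4\lambda_j)/a$. Keep the $Z_{j-1}$ tickets with the highest scores, breaking ties uniformly at random.
\end{enumerate}
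\item Play the remaining ticket, the {\em winner}, $P$ times.
\end{enumerate}
\end{minipage}}}
\caption{\label{fig:search}The procedure $\Search$.}
\end{figure}

\begin{lemma}
\label{lem:cost}
$\Search(P,k)$ uses at most $k+2$ batches and $6P$ plays. Moreover, $Z_j\le3Z/\lambda_j^2$ for $1\le j<\kappa$.
\end{lemma}
\begin{proof}
For $1\le j<\kappa$ we have $\lambda_j>2$, so $2^{\lambda_j}=\lambda_{j-1}\le Z$. Hence $\lambda_j^2\le2\cdot2^{\lambda_j}\le2Z$, which gives the bound on $Z_j$.

The numbers $\lambda_{\kappa-1},\lambda_{\kappa-2},\ldots,\lambda_1$ exceed $2,4,16,\ldots$ respectively. Over these indices, $\sum1/\lambda_j\le1$ and $\sum1/\lambda_j^2\le1/3$. So the rounds $j<\kappa$ use at most $\sum(P/\lambda_j+Z_j)\le P+Z\le2P$ plays. The first batch, the opening round and the last batch use at most $P$, $2P$ and $P$ plays.
\end{proof}

A constant-factor loss in every round would be too much, since the number of rounds is unbounded. The next lemma loses such a factor only once.

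\begin{lemma}
\label{lem:winner}
Condition on the tickets. Suppose that ticket $x$ has rate $u$, where $ua_x\ge16\lambda_\kappa$ and $uP/Z\ge48$. Then the expected rate of the winner is at least $u/32$.
\end{lemma}
\begin{proof}
Let $Y_j$ be the average rate of the $Z_j$ tickets kept by round $j+1$. Then $Y_{\kappa-1},\ldots,Y_0$ is a submartingale, for the following reason. After the opening round, all tickets in a round get equally many plays. Two tickets with equal rates are equally likely to be kept. Raising the rate of one of them can only increase its own chance and decrease that of the other. So the chances of being kept are ordered like the rates, and Chebyshev's sum inequality shows that the expected average does not decrease.

Call a ticket {\em poor} if its rate is at most $u/8$. Say that round $j$ {\em fails} if $x$ takes part and scores less than $u/4$, or if at least $Z_{j-1}/2$ poor tickets score at least $u/4$.

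If $x$ takes part in round $j$ with $a$ plays, then $ua\ge16\lambda_j$. This is assumed for $j=\kappa$. For $j<\kappa$, Lemma~\ref{lem:cost} gives $ua\ge uP\lambda_j/(3Z)\ge16\lambda_j$. So except with probability $e^{-2\lambda_j}$, ticket $x$ has at least $ua/2$ successes and scores at least $u/4$.

A poor ticket with any number $a$ of plays satisfies
\[
\Pr[S\ge4\lambda_j+ua/4]\le e^{ua/8}\,2^{-ua/4}\,2^{-4\lambda_j}\le2^{-4\lambda_j}.
\]
There are at most $Z$ poor tickets, and $Z_{j-1}\ge Z/\lambda_{j-1}^2\ge Z2^{-2\lambda_j}$. By Markov's inequality, the second kind of failure has probability at most $2\cdot4^{-\lambda_j}$. So some round fails with probability at most
\[
3\sum_{j=1}^\kappa4^{-\lambda_j}\le3\,(4^{-2}+4^{-2}+4^{-4}+4^{-16}+\cdots)<\tfrac12 .
\]

Suppose that no round fails. If $x$ wins, then $Y_0=u$. If $x$ is dropped in round $j$, then every ticket kept in that round scored at least $u/4$. Fewer than half of these are poor, so $Y_{j-1}\ge u/16$. Hence $\Pr[\max_jY_j\ge u/16]\ge1/2$, and Doob's maximal inequality gives $\E[Y_0]\ge u/32$.
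\end{proof}

\subsection{Step 2: Spreading the Opening Round}
The opening round cannot afford to test every ticket thoroughly, and the number of plays a ticket needs depends on its unknown rate. We test the early tickets thoroughly and the later ones more and more lightly. Unless stated otherwise, the opening allocation is
\[
a_x=\Big\lceil\frac{Pz}{(z+x)^2}\Big\rceil,\qquad\mbox{where }z=Z/\lambda_\kappa .
\]
Its sum is at most $P+Z\le2P$, because $\sum_{x\ge1}z/(z+x)^2\le1$.

\begin{lemma}
\label{lem:search}
For any value $M\ge2Pm$ of the parameter, $\Search(P,k)$ has expected reward $\Omega(Pm+\Psi_k(P))$.
\end{lemma}
\begin{proof}
The first batch earns $Pm$. We may assume $m\le1/2$, as otherwise $\Psi_k(P)=0$. The number $Z$ is binomial with mean $Pm$. Given $Z$, the tickets are independent, and each names arm $i$ with probability $\mu_i/(nm)$.

Suppose first that $Pm<8$. Then $\Pr[Z=1]=Pm(1-m)^{P-1}=\Omega(Pm)$. A lone ticket wins, and its expected rate is $\sum_i\mu_i^2/(nm)$. So the last batch earns $\Omega(P^2\sum_i\mu_i^2/n)$, which is $\Omega(\Psi(P))$ by~(\ref{eq:psi}).

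Now suppose that $Pm\ge8$. By Chebyshev's inequality, $Pm/2\le Z\le2Pm$ with probability at least $1/2$. Fix such a $Z$, and note that $\lambda_\kappa=\ell_k(Z)\le\ell_k(M)$. Call ticket $x$, of rate $u$, {\em eligible} if
\[
u>2^{14}m\qquad\mbox{and}\qquad x\le\lceil Z\phi_k(u)\rceil .
\]
For an eligible ticket, let $\gamma=\log(2u/m)>15$. Then $uP/Z\ge2^\gamma/4\ge48$ and $x/z\le\gamma+\lambda_\kappa/Z\le\gamma+2$. Therefore
\[
ua_x\ge\frac{uP}{Z}\cdot\frac{\lambda_\kappa}{(1+x/z)^2}\ge\frac{2^\gamma}{4(\gamma+3)^2}\,\lambda_\kappa\ge16\lambda_\kappa .
\]
Let $V$ be the largest rate of an eligible ticket, or $0$ if there is none. By Lemma~\ref{lem:winner}, the expected rate of the winner given the tickets is at least $V/32$.

For $v\ge2^{14}m$, the expected number of eligible tickets with rate above $v$ is
\[
\sum_{i:\,\mu_i>v}\frac{\mu_i}{nm}\lceil Z\phi_k(\mu_i)\rceil\ge\frac{Z\rho_k(v)}m\ge\frac{P\rho_k(v)}2 .
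\]
The tickets are independent, so $\Pr[V>v]\ge1-e^{-P\rho_k(v)/2}\ge\frac14\min\{1,P\rho_k(v)\}$. Thus the last batch earns
\[
\Omega\Big(P\int_{2^{14}m}^\infty\min\{1,P\rho_k(v)\}\,dv\Big).
\]
The rest of $\Psi_k(P)$ is at most $2^{14}Pm$, which the first batch covers.
\end{proof}

\subsection{Step 3: Running All Scales at Once}
A search with more rounds spends more of the horizon waiting, and so has room for fewer plays. The best trade-off depends on $\mu$. The policy in Figure~\ref{fig:overlay} avoids the choice by running all the searches together. Smaller searches get priority, since they have less time to spare and cause little delay to the larger ones.

\begin{figure}[htbp]
\centerline{\framebox{\small
\begin{minipage}{6in}
{\bf Policy $\Overlay$:}
\begin{enumerate}
\item For each $W\in\cal W$ with $W\ge16$, start a copy of $\Search(W/16,k(W))$. Each copy uses only the outcomes of its own plays.
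\item After the last play of a batch, a copy {\em waits} for $\delta$ steps. An unfinished copy that is not waiting is {\em ready}.
\item In each of $T+\delta$ steps, make the next play of the ready copy with the smallest $W$. If no copy is ready, play a uniformly random arm.
\end{enumerate}
\end{minipage}}}
\caption{\label{fig:overlay}The final policy $\Overlay$.}
\end{figure}

\begin{lemma}
\label{lem:finish}
Every copy finishes by step $T+\delta$. In at least $T/4$ steps no copy is ready.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cost}, the copies with parameter at most $W$ make at most $\frac6{16}(W+W/2+\cdots)\le3W/4$ plays in total. In each step until copy $W$ finishes, either it is waiting or one of these plays is made. It waits at most $k(W)+1$ times. So it finishes by step
\[
(k(W)+1)\delta+W\le k(W)L+W+\delta\le T+\delta .
\]
All the copies together make at most $3T/4$ plays, which gives the second statement.
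\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M=W_1m$, which satisfies the hypothesis of Lemma~\ref{lem:search} for every copy. Given the rates, outcomes of distinct plays are independent, and every copy finishes. So each copy has the same expected reward as it would have alone. By Lemmas~\ref{lem:search} and~\ref{lem:finish} and by~(\ref{eq:psi}), $\Overlay$ earns
\[
\frac{Tm}4+\Omega\Big(\sum_{W\in{\cal W},\,W\ge16}\Psi_{k(W)}(W)\Big).
\]
By~(\ref{eq:psi}), the terms with $W<16$ sum to $O(m)$. Theorem~\ref{thm:upper} now gives the bound for each $\mu$, and~(\ref{eq:exch}) gives it for each $\D$. The running time is dominated by sorting the scores and scanning $O(\log(2T))$ copies per step.
\end{proof}

\begin{corollary}
\label{cor:two}
For Bernoulli arms with a common delay $\delta$, there are prior-free policies with the following guarantees, for every $\mu$ and hence for every exchangeable prior.
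\begin{enumerate}
\item[(i)] For every $\delta$, a policy earns at least $\OPT(\mu,T)$ in $O(T)$ steps.
\item[(ii)] If $\delta+1\le T/(4\log^*T)$, a policy earns in $T$ steps a constant fraction of the optimal $T$-step reward with instantaneous feedback.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) If $\delta\ge T$, random play is optimal. Otherwise run $\Overlay$ $\lceil C\rceil$ times in succession. Each run takes at most $2T$ steps.

(ii) By Theorem~\ref{thm:upper} it suffices to earn $\Omega(Tm+\Psi(T))$. If $T<16$, random play does so by~(\ref{eq:psi}). Otherwise run $\Search(\lfloor T/16\rfloor,k)$ with $k=\log^*T$. This takes at most $(k+1)\delta+3T/8\le T$ steps. With $M=T$ we have $\ell_k(M)=2$, so $\Psi_k=\Psi$. Now apply Lemma~\ref{lem:search} and~(\ref{eq:psi}).
\end{proof}

\section{The Extra Delay Is Necessary}
\label{sec:lower}
In this section $r$ and $\epsilon$ are fixed, $L=\delta+1$ tends to infinity, and hidden constants may depend on $r$ and $\epsilon$. We write $\ell_j$ for $\ell_j(L)$.

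\begin{theorem}
\label{thm:lower}
Fix an integer $r\ge2$ and $\epsilon\in(0,1]$. Let $T=rL+w$ with $\epsilon L\le w\le L$, and let $\ell=\ell_{r-1}(L)$.
\begin{enumerate}
\item[(i)] Let $n\ge L$. For every prior-free policy with horizon at most $(r+1)L$, there is a prior $\D$ with i.i.d.\ rates on which the policy earns $O\big(\sqrt{(\log\ell)/\ell}\,\big)\cdot\OPT(\D,T)$.
\item[(ii)] For every $n$, some prior-free policy with horizon $T$ earns $\Omega(1/\sqrt\ell)\cdot\OPT(\mu,T)$ for every $\mu$.
\end{enumerate}
\end{theorem}

For $w=\lceil\epsilon L\rceil$ we have $\lfloor T+(1-\epsilon)\delta\rfloor\le(r+1)L$. So part (i) shows that Theorem~\ref{thm:main} fails if $T+\delta$ is replaced by $T+(1-\epsilon)\delta$.

The hard priors differ only in scale. Let $K=\sqrt{\ell/\log\ell}$. Let $\cal G$ be the set of numbers $2^{-h}$ with $h$ an integer and $1\le h\le\frac12\log L$. For $g\in\cal G$, the prior $\D_g$ makes each arm independently {\em good}, with rate $g$, with probability $p=1/(Lg)$. Otherwise the arm is {\em bad}, with rate $g/K$. Note that $Lg\ge\sqrt L$.

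\begin{lemma}
\label{lem:aware}
For each $g\in\cal G$, a procedure that knows $g$ earns $\Omega(Lg)$ under $\D_g$, with $r+1$ batches and at most $w$ plays.
\end{lemma}
\begin{proof}
Start with $n_0=\lfloor wg/100\rfloor$ arms. Let $y_1=16$, and let $y_t=6\ell_{r+1-t}$ for $2\le t\le r$. In batch $t\le r$, play each surviving arm $\lceil y_t/g\rceil$ times, and keep the arms with at least $y_t/2$ successes. Give up if these batches would exceed $w/2$ plays. In the last batch, play one survivor $\lfloor w/2\rfloor$ times.

We analyze the process without the rule for giving up. A bad arm passes batch $t$ with probability at most $(4e/K)^{y_t/2}$. For large $L$ this is at most $\ell_{r-t}^{-3}$. For $t=1$ this follows from $K^8=\ell^4/\log^4\ell$, and for $t\ge2$ from $4e/K\le1/2$. As $\ell_0=L$, with probability $1-o(1)$ no bad arm passes batch $r$.

The first batch has at most $17w/100$ plays. In a batch $2\le t\le r$, the expected number of plays of bad arms is at most $n_0\ell_{r+1-t}^{-3}\cdot2y_t/g=o(w)$. The expected number of plays of good arms is at most $n_0p\cdot2y_t/g=O(\sqrt L\log L)=o(w)$. So the procedure gives up with probability $o(1)$.

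Since $n_0p=\Omega(1)$, one of the initial arms is good with probability $\Omega(1)$. A good arm passes every batch with probability at least $1-\sum_te^{-y_t/8}=1-e^{-2}-o(1)$. So with probability $\Omega(1)$ the last batch plays a good arm.
\end{proof}

\begin{lemma}
\label{lem:unaware}
Consider a procedure that does not depend on $g$ and uses $r+1$ batches of at most $L$ plays each. For some $g\in\cal G$, it earns $O(Lg/K)$ under $\D_g$.
\end{lemma}
\begin{proof}
Let $b_1=1$, and let $b_t=\lfloor\ell_{r+1-t}/(4\log K)\rfloor$ for $2\le t\le r$. For large $L$ we have $b_t\ge2b_{t-1}$. Let $G_t$ be the event that no good arm has more than $b_t$ successes in the first $t$ batches.

Suppose that the first batch plays arm $i$ a total of $c_i$ times. The distribution of these counts does not depend on $g$. Summing over the arms with $c_i>0$,
\[
\Pr_{\D_g}[\overline{G_1}]\le\E\sum_ip\min\{1,(gc_i)^2\}=\E\sum_i\frac{c_i}L\min\Big\{\frac1{gc_i},\,gc_i\Big\}.
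\]
For fixed $c_i$, the last minimum sums to at most $4$ over $g\in\cal G$. So for some $g$ we have $\Pr[\overline{G_1}]\le4/|{\cal G}|=O(1/K)$. Fix this $g$.

The arms are independent under the posterior. If an arm has had at most $s$ successes, the likelihood ratio of good to bad is at most $K^s$, so it is good with posterior probability at most $2pK^s$. Hence in any one batch, the good arms with at most $s$ earlier successes produce at most $Lg\cdot2pK^s=2K^s$ successes in expectation. By Markov's inequality,
\[
\Pr[G_{t-1}\cap\overline{G_t}]\le\frac{2K^{b_{t-1}}}{b_t-b_{t-1}}\le\frac{4K^{b_{t-1}}}{b_t}.
\]
For $t=2$ this is $O(K\log K/\ell)=O(1/K)$. For $t\ge3$ we have $K^{b_{t-1}}\le\ell_{r+1-t}^{1/4}$ and $\ell_{r+1-t}\ge2^\ell$, so it is $o(1/K)$. Thus $\Pr[\overline{G_r}]=O(1/K)$.

Plays of bad arms earn at most $(r+1)Lg/K$. Plays of good arms with at most $b_r$ successes in earlier batches earn at most $2(r+1)K^{b_r}\le2(r+1)L^{1/4}=o(Lg/K)$. Any other play requires $\overline{G_r}$, so the other plays earn at most $(r+1)Lg\Pr[\overline{G_r}]=O(Lg/K)$.
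\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Cut the horizon into $r+1$ blocks of at most $L$ steps. No outcome is reported within its own block, so the policy is a procedure as in Lemma~\ref{lem:unaware}. The procedure of Lemma~\ref{lem:aware} runs in $r\delta+w\le T$ steps. For some $g$, the ratio of their rewards is therefore $O(1/K)$.

(ii) Run $\Search(P,r-1)$ with $P=\lfloor w/6\rfloor=\Omega(T)$, which takes at most $r\delta+w\le T$ steps. Use a different opening allocation: with $Z'=\lceil Z/\sqrt\ell\,\rceil$, let $a_x=\lceil P/Z'\rceil$ for $x\le Z'$, and let $a_x=1$ otherwise.

We follow the proof of Lemma~\ref{lem:search}. The case $Pm<8$ is unchanged. In the other case, fix $Z$ with $Pm/2\le Z\le2Pm$. Call ticket $x$, of rate $u$, eligible if $x\le Z'$ and $u>100\sqrt\ell\,m$. Then $uP/Z\ge50\sqrt\ell$. If $Z\ge\sqrt\ell$, then $Z'\le2Z/\sqrt\ell$, so $ua_x\ge25\ell\ge16\lambda_\kappa$, where we used $Z\le L$. If $Z<\sqrt\ell$, then $Z'=1$, so $ua_x\ge50Z\ge16\lambda_\kappa$. Thus Lemma~\ref{lem:winner} applies to every eligible ticket.

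For $v\ge100\sqrt\ell\,m$, the expected number of eligible tickets with rate above $v$ is at least $P\rho(v)/(2\sqrt\ell)$. Smaller values of $v$ contribute at most $100\sqrt\ell\,Pm$ to $\Psi(P)$, and the first batch earns $Pm$. So the reward is $\Omega(Pm+\Psi(P)/\sqrt\ell)$. Theorem~\ref{thm:upper} and~(\ref{eq:psi}) complete the proof.
\end{proof}

\appendix
\section{Bandits with Batched Feedback}
\label{app:batch}
In the batched model, a policy makes at most $T$ plays in at most $B$ batches. It may choose the batch sizes adaptively, and it sees the outcomes of a batch when the batch ends. Let $\OPT_B(\mu,T)$ be the optimal reward under a random labeling.

\begin{theorem}
For all $n$, $T$ and $B\ge1$, a prior-free policy with $T$ plays and $B+1$ batches earns $\Omega(\OPT_B(\mu,T))$ for every vector $\mu$ of Bernoulli rates, with an absolute constant.

For fixed $B\ge3$ and $n\ge T$, every prior-free policy with $T$ plays and $B$ batches falls short of the $B$-batch Bayes optimum by a factor $\Omega(\sqrt{\ell/\log\ell})$ on some i.i.d.\ prior, where $\ell=\ell_{B-2}(T)$.
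\end{theorem}

\begin{proof}
The second statement is Lemmas~\ref{lem:aware} and~\ref{lem:unaware} with $L=w=T$ and $r=B-1$. For the first, random play is optimal when $B=1$. So let $k=B-1\ge1$ and $M=Tm$. We show that $\OPT_B(\mu,T)=O(Tm+\Psi_k(T))$.

Theorem~\ref{thm:impostor} holds for batched feedback with the same proof, if we reveal the outcomes of a finished batch one at a time in the order of play. We follow the proof of Theorem~\ref{thm:upper}, taking $\Theta$ to be all $T$ plays throughout. Blind plays contribute $O(Tm)$. The bounds for Case 1, and for the plays in Case 2 that are neither blind nor informed, hold with $T$ in place of $W_1$ and $W^*$. Both are $O(T\min\{1,T\rho_1(v)\})$.

Define $A_{ij}$ and $B_{ij}$ with no restriction on the steps, so that~(\ref{eq:events}) holds with $T$ in place of $W_j$. In the proof of Claim~\ref{clm:trace}, let $t$ count batches and put $L=1$. It shows that an informed play of $i$ in batch $t\le B$ implies $A_{ij}\cup B_{ij}$ for some $j\le\min\{t-1,k_i\}\le k$. By~(\ref{eq:geom}), the expected number of informed plays of $H_v$ is $O(T\min\{1,T\rho_k(v)\})$. Integrating over $v$ gives the upper bound.

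If $T<6$, random play matches this bound by~(\ref{eq:psi}). Otherwise $\Search(\lfloor T/6\rfloor,k)$ uses at most $B+1$ batches and $T$ plays, and it matches the bound by Lemma~\ref{lem:search} and~(\ref{eq:psi}).
\end{proof}

\end{document}
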